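\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Av}{Av}
\title{On the number of subgradients in minimax theorems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider convex-concave functions which are proper and lower semicontinuous in the convex variable and have a bounded level set above the sup-inf value. For every integer $k\ge2$ we construct a separable Banach space in which the minimax equality for such functions is equivalent to the intersection property of $k$ subgradients, and in which $k$ cannot be replaced by $k-1$. The proof rests on an Ekeland-type principle for $k$ coercive lower semicontinuous functions on this space, in which common translations are not penalised.
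\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, $Y$ a real vector space and $a:X\times Y\to\bar\R:=\R\cup\{+\infty\}$. We study conditions on subgradients of the functions $a(\cdot,y)$ which are equivalent to the minimax equality
\begin{equation}\label{mm}
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y).
\end{equation}
For reflexive spaces, Bednarczuk and Syga \cite{BS} gave a condition of this kind which involves two subgradients. We show that in general the number of subgradients required depends on the space, and that it can be any prescribed positive integer.

We first fix the terminology. Let $\Phi_{conv}$ be the class of continuous affine functions on $X$, and let $\Phi_{lsc}$ consist of the functions $\varphi-c\|\cdot\|^2$ with $\varphi\in\Phi_{conv}$ and $c\ge0$. For either class $\Phi$, a function $f:X\to\bar\R$ and $\bar x\in\dom(f)$, put
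$$
\partial_\Phi f(\bar x):=\{\varphi\in\Phi\ :\ \varphi\le f,\ \varphi(\bar x)=f(\bar x)\}.
$$
The elements of this set are the \emph{$\Phi$-subgradients} of $f$ at $\bar x$, with the additive constant fixed as in Proposition 2.1 of \cite{BS}. The linear parts of the $\Phi_{conv}$-subgradients form the usual subdifferential $\partial f(\bar x)\subset X^*$. We call $f$ \emph{coercive} if $f\ge c\|\cdot\|-b$ for some $c>0$ and $b\in\R$. Level sets are denoted by $[f<\alpha]$ and $[f\le\alpha]$.

Functions $\varphi_1,\dots,\varphi_m$ have the \emph{intersection property} on $X$ at the level $\alpha\in\R$ if
$$
[\varphi_1<\alpha]\cap\dots\cap[\varphi_m<\alpha]=\emptyset .
$$
For $m=2$ this notion goes back to \cite{BS14}, see also \cite{Syga16}.

\begin{definition}
The function $a$ is \emph{admissible} if $a(\cdot,y)$ is proper, convex and lower semicontinuous for every $y\in Y$, $a(x,\cdot)$ is concave for every $x\in X$, and the set $[a(\cdot,\tilde y)\le\gamma]$ is bounded for some $\tilde y\in Y$ and some real $\gamma>\sup_y\inf_x a(x,y)$.

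The function $a$ satisfies \emph{condition $(S_m)$} if for every real $\alpha<\inf_x\sup_y a(x,y)$ there are $y_i\in Y$, $x_i\in\dom(a(\cdot,y_i))$ and $\varphi_i\in\partial_{\Phi_{conv}}a(\cdot,y_i)(x_i)$, $i=1,\dots,m$, such that $\varphi_1,\dots,\varphi_m$ have the intersection property on $X$ at the level $\alpha$.
\end{definition}

Repetitions are allowed, so $(S_m)$ implies $(S_{m+1})$. Our starting point is the following result.

\begin{theorem}[\cite{BS}, Theorem 6.4]\label{source}
Let $X$ be reflexive and let $a$ be admissible. Assume that the functions $a(\cdot,y)$ are finite and continuous and that the supremum on the left-hand side of \eqref{mm} is attained. Then \eqref{mm} is equivalent to $(S_2)$.
\end{theorem}

If subgradients are replaced by $\varepsilon$-subgradients, two of them are enough in every Banach space (\cite{BS}, Theorem 6.5). Related conditions in Hilbert spaces are studied in \cite{Syga19}. To measure how much of Theorem \ref{source} survives without reflexivity we use the following isomorphic invariant.

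\begin{definition}
We denote by $\kappa(X)$ the least $m$ such that, for every real vector space $Y$ and every admissible $a:X\times Y\to\bar\R$, the equality \eqref{mm} is equivalent to $(S_m)$. If there is no such $m$, we put $\kappa(X):=\infty$.
\end{definition}

The values $1$, $2$ and $\infty$ come from classical results. By James' theorem, $\kappa(X)=1$ exactly when $X$ is reflexive. By Stegall's variational principle, $\kappa(X)\le2$ when $X$ has the Radon--Nikod\'ym property. The equality $\kappa(c_0)=\infty$ is elementary. The closest earlier work beyond these facts concerns pairs of convex bodies without a common nonzero support functional. Edelstein and Thompson \cite{ET} found such a pair in $c_0$. Borwein, Jim\'enez-Sevilla and Moreno \cite{BJM} extended this to spaces with a complemented copy of $c_0$, and showed that no two equivalent norms form such a pair in a space with the convex point of continuity property. These results concern two functionals. They do not say whether a fixed larger number of subgradients can suffice when two do not, and we know of no earlier example with $3\le\kappa(X)<\infty$.

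Our main result, Theorem \ref{main}, gives for every $k\ge2$ a separable Banach space $X_k$ with
$$
\kappa(X_k)=k .
$$
The upper bound holds for all admissible functions. The lower bound is witnessed by a function which is Lipschitz and G\^ateaux differentiable in $x$ and satisfies every hypothesis imposed on $a$ in Theorem \ref{source}. It remains valid when $\Phi_{lsc}$-subgradients are admitted. Thus every additional subgradient strictly enlarges the class of spaces in which the minimax criterion is true.

The threshold comes from a dimension count. The space $X_k$ is generated by a bounded convex set in which $k-1$ points can be moved by a common vector. On the other hand, $k$ points modulo common translations are described by sequences with values in $\R^{k-1}$, and any $k-1$ vectors of $\R^{k-1}$ lie in a closed half-space bounded by a hyperplane through the origin. The norm of $X_k$ is obtained by a variant of the interpolation method of Davis, Figiel, Johnson and Pe\l czy\'nski \cite{DFJP}. Our variational principle is proved by the Baire category method of Deville, Godefroy and Zizler \cite{DGZ}. The use of perturbations which satisfy a mean value inequality is modelled on the plurisubharmonic principle of Ghoussoub, Lindenstrauss and Maurey \cite{GLM}. For a survey of such principles see \cite{DG}.

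Section 2 contains the elementary properties of $\kappa$. The spaces $X_k$ are defined in section 3. The lower bound is proved in section 4 and the variational principle in section 5. In section 6 we deduce the minimax theorem and two sharp consequences, for derivatives of nonconvex functions and for support functionals of convex sets.

\section{The number $\kappa(X)$}

Condition $(S_m)$ is sufficient for the minimax equality in every space.

\begin{proposition}\label{suff}
If an admissible function $a$ satisfies $(S_m)$ for some $m$, then \eqref{mm} holds.
\end{proposition}
\begin{proof}
Let $\alpha$, $y_i$ and $\varphi_i$ be as in $(S_m)$. The affine set $\{(\varphi_1(x),\dots,\varphi_m(x)):x\in X\}$ does not meet $(-\infty,\alpha)^m$. By separation in $\R^m$ there are $\lambda_i\ge0$ with
\begin{equation}\label{comb}
\sum_i\lambda_i=1,\qquad \sum_i\lambda_i\varphi_i\ge\alpha\quad\text{on }X .
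\end{equation}
By concavity, $a(\cdot,\sum_i\lambda_iy_i)\ge\alpha$. Since $\alpha<\inf_x\sup_ya(x,y)$ was arbitrary, \eqref{mm} follows.
\end{proof}

The converse can be reduced to a statement about a single convex function.

\begin{proposition}\label{crit}
Assume that for every proper, convex, lower semicontinuous and coercive $f:X\to\bar\R$ and every $\eta>0$ there are $x_i\in\dom(f)$ and $x_i^*\in\partial f(x_i)$, $i=1,\dots,m$, with $\sum_ix_i^*=0$ and $\|x_i^*\|\le\eta$. Then $\kappa(X)\le m$.
\end{proposition}
\begin{proof}
Let $a$ be admissible and satisfy \eqref{mm}. Put $g:=a(\cdot,\tilde y)$. Since $\inf g<\gamma$, there is $x_0$ with $g(x_0)<\gamma$. Choose $R>0$ such that $g(x)>\gamma$ whenever $\|x-x_0\|\ge R$. For such $x$, convexity gives
$$
g(x)\ge g(x_0)+(\gamma-g(x_0))\|x-x_0\|/R .
$$
As $g$ has a continuous affine minorant, it follows that $g\ge c\|\cdot\|-b$ for some $c>0$, $b\in\R$.

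Let $\alpha<\inf_x\sup_ya(x,y)$. By \eqref{mm} there are $y_0\in Y$ and $\beta>\alpha$ with $a(\cdot,y_0)\ge\beta$. Take $t\in(0,1)$ with $(1-t)\beta-tb\ge\alpha$, and put $f:=a(\cdot,(1-t)y_0+t\tilde y)$ and $\eta:=tc$. By concavity, $f\ge\alpha+\eta\|\cdot\|$. Let $x_i,x_i^*$ be given by the assumption and let
$$
\varphi_i(x):=f(x_i)+\langle x_i^*,x-x_i\rangle .
$$
Then $\varphi_i(0)\ge f(x_i)-\eta\|x_i\|\ge\alpha$, and $\sum_i\varphi_i$ is constant. Hence $\sum_i\varphi_i\ge m\alpha$ on $X$, which proves $(S_m)$.
\end{proof}

For comparison we record what follows from known results.

\begin{proposition}\label{classical}
\begin{description}
\item[{\em (i)}] $\kappa(X)=1$ if and only if $X$ is reflexive.
\item[{\em (ii)}] If $X$ has the Radon--Nikod\'ym property, then $\kappa(X)\le2$.
\item[{\em (iii)}] $\kappa(c_0)=\infty$.
\item[{\em (iv)}] If $X'$ is a closed subspace of $X$, then $\kappa(X')\le\kappa(X)$.
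\end{description}
\end{proposition}
\begin{proof}
Let $f\ge c\|\cdot\|-b$ be proper, convex and lower semicontinuous. If $X$ is reflexive, $f$ attains its minimum. If $X$ has the Radon--Nikod\'ym property, Stegall's principle (\cite{Stegall}, \cite[Section 5]{Phelps}) says that the functionals $x^*$ for which $f-x^*$ attains its minimum form a residual subset of the ball $\{\|x^*\|<c\}$. This subset contains pairs $x^*,-x^*$ of arbitrarily small norm. Proposition \ref{crit} now gives (ii) and the `if' part of (i).

For $h\in X^*$ the function $a(x,y):=\|x\|^2-\langle h,x\rangle$ is admissible and satisfies \eqref{mm}. If it satisfies $(S_m)$, then by \eqref{comb} $h$ is a convex combination of $m$ subgradients of $\|\cdot\|^2$, and these are norm attaining functionals. For $m=1$, James' theorem \cite{James} completes the proof of (i). Norm attaining functionals on $c_0$ are finitely supported, which gives (iii). For (iv), extend $a$ by $+\infty$ outside $X'\times Y$ and restrict the resulting subgradients to $X'$.
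\end{proof}

\section{The spaces $X_k$}

From now on $k\ge2$ is fixed and $\N=\{1,2,\dots\}$. Consider all tuples $(l;B_1,\dots,B_{k-1})$, where $l\in\N$ and the $B_i$ are finite subsets of $\N$. Arrange them in a sequence
$$
(l_n;B_{n,1},\dots,B_{n,k-1}),\qquad n\in\N,
$$
in which each tuple occurs infinitely often. The sets $I_l:=\{n:l_n=l\}$ form a partition of $\N$, and we call them \emph{blocks}. Let $\A$ be the family of all finite sets $A\subset\N$ such that
\begin{description}
\item[(A1)] $A$ has at most one element in each block,
\item[(A2)] for every $n\in A$ the set $A\cap[1,n)$ is one of the sets $B_{n,1},\dots,B_{n,k-1}$.
\end{description}
In particular $\emptyset\in\A$.

\begin{proposition}\label{ext}
If $A_1,\dots,A_{k-1}\in\A$ do not meet $I_l$, then there is $n\in I_l$ such that $A_i\cup\{n\}\in\A$ for $i=1,\dots,k-1$.
\end{proposition}
\begin{proof}
Take $n$ larger than all elements of the sets $A_i$ such that the $n$-th tuple is $(l;A_1,\dots,A_{k-1})$.
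\end{proof}

Let $E$ be a finite-dimensional Euclidean space with norm $|\cdot|$. For $z:\N\to E$ put
$$
\|z\|_{(l)}:=\sum_{n\in I_l}|z(n)|,\qquad \|z\|_0:=\sup_l\|z\|_{(l)} .
$$
Let $Z(E)$ be the space of all $z$ with $\|z\|_0<\infty$ and $\lim_l\|z\|_{(l)}=0$. It is a separable Banach space. If $P_Nz$ denotes $z$ multiplied by the indicator of $[1,N]$, then $\|z-P_Nz\|_0\to0$ for every $z\in Z(E)$.

For a finitely supported $F:\N\to E$ write $\langle F,z\rangle:=\sum_n\langle F(n),z(n)\rangle$, $F(A):=\sum_{n\in A}F(n)$ and
$$
\|F\|_*:=\sum_l\max_{n\in I_l}|F(n)|,\qquad [F]:=\sup_{A\in\A}|F(A)| .
$$
For $\nu\in\N$ define
$$
D_\nu(E):=\{F\text{ finitely supported}\ :\ \|F\|_*+4^\nu[F]^2\le1\},\qquad
\Psi_\nu(z):=\sup_{F\in D_\nu(E)}\langle F,z\rangle .
$$
The functions $\Psi_\nu$ are seminorms on $Z(E)$, and $\|\cdot\|_0\ge\Psi_1\ge\Psi_2\ge\dots$.

\begin{definition}
Let $X(E)$ be the space of all $z\in Z(E)$ such that
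$$
\|z\|:=\|z\|_0+\sum_{\nu=1}^\infty\Psi_\nu(z)<\infty .
$$
We put $X_k:=X(\R)$.
\end{definition}

A Cauchy sequence in $X(E)$ converges in $Z(E)$, and then in $X(E)$ by Fatou's lemma. Hence $X(E)$ is a Banach space. It is separable, because the diagonal map embeds it isometrically into the $\ell_1$-sum of $Z(E)$ and the separable seminormed spaces $(Z(E),\Psi_\nu)$. By monotonicity,
\begin{equation}\label{small}
\Psi_\nu(z)\le\|z\|/\nu\qquad\text{for }z\in X(E).
\end{equation}
If $A\in\A$, then its indicator satisfies $\|\one_A\|_0\le1$ and $\Psi_\nu(\one_A)\le2^{-\nu}$. Therefore
\begin{equation}\label{atoms}
\one_A\in X_k,\qquad\|\one_A\|\le2 .
\end{equation}

\section{The intersection property for $k-1$ subgradients}

In this section we construct a coercive convex function on $X_k$ which has a common direction of descent at any $k-1$ points.

Let $(e_n)$ be a dense sequence in the unit ball of $X_k$. The formula $(\|x^*\|^2+\sum_n2^{-n}\langle x^*,e_n\rangle^2)^{1/2}$ defines an equivalent strictly convex dual norm. Let $V$ be a positive multiple of the corresponding closed unit ball of $X_k$, so small that $\|b\|\le\frac14$ for all $b\in V$. Put
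$$
K:=\conv\{\one_A:A\in\A\},\qquad C:=K+V,
$$
and let $\rho$ be the Minkowski functional of $C$. Since $V\subset C$, the function $\rho$ is sublinear and Lipschitz. By \eqref{atoms}, $\rho\ge\frac49\|\cdot\|$. Define $h\in X_k^*$ by
$$
\langle h,x\rangle:=\sum_l2^{-l}\sum_{n\in I_l}x(n).
$$
Clearly $\|h\|\le1$.

\begin{proposition}\label{move}
For any $x_1,\dots,x_{k-1}\in X_k$ there is $\delta>0$ with the following property. For every $\varepsilon>0$ there is $u\in X_k$ such that
$$
\langle h,u\rangle=\delta\quad\text{and}\quad\rho(x_i+u)\le\max\{1,\rho(x_i)\}+\varepsilon,\quad i=1,\dots,k-1.
$$
\end{proposition}
\begin{proof}
Choose $l$ such that $\|x_i\|_{(l)}\le\frac14$ for all $i$, and put $\delta:=2^{-l-1}$. Let $\varepsilon>0$ and $t_i:=\max\{1,\rho(x_i)\}+\varepsilon$. Then $x_i=t_i(\xi_i+b_i)$ with $\xi_i\in K$ and $b_i\in V$, so that $\|\xi_i\|_{(l)}\le\frac12$.

Write $\xi_i$ as a convex combination of indicators of sets from $\A$. By (A1), the sets which meet $I_l$ have total weight $\|\xi_i\|_{(l)}\le\frac12$. Hence
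$$
\xi_i=\tfrac12\sum_A\mu_i(A)\one_A+\tfrac12\xi_i',
$$
where $\xi_i'\in K$ and $\mu_i$ is a finitely supported probability on the members of $\A$ which do not meet $I_l$. For a tuple $\mathbf A=(A_1,\dots,A_{k-1})$ of such sets put $\mu(\mathbf A):=\prod_i\mu_i(A_i)$, and let $n(\mathbf A)\in I_l$ be given by Proposition \ref{ext}. Define
$$
u:=\tfrac12\sum_{\mathbf A}\mu(\mathbf A)\one_{\{n(\mathbf A)\}} .
$$
For every $i$ we have
$$
\xi_i+u=\tfrac12\sum_{\mathbf A}\mu(\mathbf A)\one_{A_i\cup\{n(\mathbf A)\}}+\tfrac12\xi_i'\in K .
$$
Thus $u\in X_k$, and $\langle h,u\rangle=\delta$. Since $t_i\ge1$ and $K$ is convex, $\xi_i+u/t_i\in K$. Therefore $x_i+u\in t_iC$.
\end{proof}

\begin{theorem}\label{lower}
There is a convex, coercive, Lipschitz and G\^ateaux differentiable function $f_0:X_k\to\R$ with the following properties.
\begin{description}
\item[{\em (i)}] For any $x_1,\dots,x_{k-1}\in X_k$ there is $u\in X_k$ such that $f_0(x_i+u)<f_0(x_i)$ for all $i$.
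\item[{\em (ii)}] For any $x_1,\dots,x_{k-1}\in X_k$, any $\varphi_i\in\partial_{\Phi_{lsc}}f_0(x_i)$ and any $\alpha\in\R$, the functions $\varphi_1,\dots,\varphi_{k-1}$ fail the intersection property on $X_k$ at the level $\alpha$.
\end{description}
\end{theorem}
\begin{proof}
Let $\omega(t):=3\sqrt{1+((t-1)^+)^2}$, where $t^+:=\max\{t,0\}$. This function is convex, nondecreasing, $3$-Lipschitz, of class $C^1$ and constant on $[0,1]$. Put
$$
f_0(x):=\omega(\rho(x))-\langle h,x\rangle .
$$
Then $f_0$ is convex and Lipschitz, and $f_0(x)\ge3(\rho(x)-1)-\|x\|\ge\frac13\|x\|-3$.

To prove G\^ateaux differentiability it is enough to show that $\partial\rho(x)$ is a singleton for $x\ne0$. Every element of this convex set has supremum $1$ on $C$. So for $x^*,y^*\in\partial\rho(x)$ we have $\sup_C(x^*+y^*)=\sup_Cx^*+\sup_Cy^*$. Since $\sup_C=\sup_K+\sup_V$ and both terms are subadditive, the same equality holds with $V$ in place of $C$. By strict convexity, $y^*$ is a positive multiple of $x^*$, and hence $y^*=x^*$.

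(i) Apply Proposition \ref{move} with $\varepsilon<\delta/3$. Then $f_0(x_i+u)\le f_0(x_i)+3\varepsilon-\delta<f_0(x_i)$.

(ii) With $u$ as in (i) we have $\varphi_i(x_i+u)<\varphi_i(x_i)$. Since $\varphi_i$ is concave, $\varphi_i(x_i+tu)\to-\infty$ as $t\to+\infty$, and
$$
\varphi_i(2tu)\le2\varphi_i(x_i+tu)-\varphi_i(2x_i).
$$
Hence for large $t$ the point $2tu$ lies in all the sets $[\varphi_i<\alpha]$.
\end{proof}

\section{A variational principle for $k$ functions}

The aim of this section is the following theorem, in which no convexity is assumed.

\begin{theorem}\label{vp}
Let $f_1,\dots,f_k:X_k\to\bar\R$ be proper, lower semicontinuous and coercive, and let $\eta>0$. Then there are $x_i\in\dom(f_i)$ such that
\begin{equation}\label{ek}
\sum_{i=1}^kf_i(x_i)\le\sum_{i=1}^kf_i(x_i+u_i)+\eta\max_{i,i'}\|u_i-u_{i'}\|\qquad\text{for all }u_1,\dots,u_k\in X_k .
\end{equation}
\end{theorem}

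Ekeland's principle \cite{Ekeland} gives this inequality in every Banach space with the penalty $\eta\max_i\|u_i\|$. The penalty in \eqref{ek} vanishes when $u_1=\dots=u_k$. By Theorem \ref{lower}(i), the corresponding statement for $k-1$ functions on $X_k$ is false.

We begin by factoring out common translations. Let $H$ be the Euclidean space of vectors in $\R^k$ whose coordinates sum to zero, so that $\dim H=k-1$. Let $v_i$ be the orthogonal projection onto $H$ of the $i$-th unit vector of $\R^k$. Then $|v_i|\le1$, $\sum_iv_i=0$, and $\langle s,v_i\rangle$ is the $i$-th coordinate of $s\in H$. Put
$$
W:=X(H).
$$
If $z_1,\dots,z_k$ are the scalar components of $z:\N\to H$, then
\begin{equation}\label{comp}
\max_i\|z_i\|\le\|z\|\le\sum_i\|z_i\| .
\end{equation}
Indeed, $Fv_i\in D_\nu(H)$ for $F\in D_\nu(\R)$, and the components of a member of $D_\nu(H)$ belong to $D_\nu(\R)$. Consequently
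$$
\pi:(X_k)^k\to W,\qquad\pi(x_1,\dots,x_k):=\sum_ix_iv_i,
$$
is a bounded operator. The $i$-th component of $\pi(x_1,\dots,x_k)$ is $x_i-\frac1k\sum_{i'}x_{i'}$. Hence
\begin{equation}\label{pi}
\|\pi(u_1,\dots,u_k)\|\le k\max_{i,i'}\|u_i-u_{i'}\| .
\end{equation}
A permutation $\sigma$ of $\{1,\dots,k\}$ acts isometrically on $H$ by $\sigma v_i=v_{\sigma(i)}$, and therefore on $W$. We write $\Av_\sigma$ for the average over all permutations.

Fix a free ultrafilter $\UU$ on $\N$. For a bounded family of numbers $t_J$ indexed by $J=(j_1,\dots,j_k)\in\N^k$ put
$$
\Lim t_J:=\lim_{j_1,\UU}\cdots\lim_{j_k,\UU}t_J .
$$
This operation preserves inequalities and commutes with continuous functions of finitely many variables. With a bounded sequence $(c_j)$ in $X_k$ we associate the vectors
\begin{equation}\label{w}
w_J:=\pi(c_{j_1},\dots,c_{j_k})\in W .
\end{equation}

\begin{definition}
Let $\PP$ be the set of all Lipschitz functions $\psi:W\to\R$ such that
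$$
\Av_\sigma\Lim\psi(z+\sigma w_J)\le\psi(z)
$$
for every $z\in W$ and every bounded sequence $(c_j)$ in $X_k$.
\end{definition}

The set $\PP$ is a convex cone. It contains the constants, and it contains every Lipschitz function which is a limit of its members uniformly on bounded sets. Since $\sum_iv_i=0$, we have $\Lim|w_J(n)|=0$ for every $n$. Hence $\PP$ contains the functions
\begin{equation}\label{basic}
-\langle F,\cdot\rangle,\qquad\|P_N(\cdot-z^0)\|_0,\qquad-\Psi_\nu,
\end{equation}
where $F$ is finitely supported and $z^0\in W$. The first two are continuous functions of finitely many coordinates, and the third is an infimum of functions of the first kind.

We need one more member of $\PP$. Given $N\in\N$ and unit vectors $s_n\in H$, $n>N$, put
\begin{equation}\label{pq}
p_l(z):=\sum_{n\in I_l,\,n>N}|z(n)|,\qquad q_l(z):=\sum_{n\in I_l,\,n>N}\langle s_n,z(n)\rangle^+,
\end{equation}
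and $p:=\sup_lp_l$, $q:=\sup_lq_l$. These functions are nonnegative and $1$-Lipschitz on $W$, and $p(z)=\|z-P_Nz\|_0$.

\begin{proposition}\label{bell}
For any choice of $N$ and $(s_n)$ there is $\psi\in\PP$ with $\Lip\psi\le7k$ and
$$
p-6kq\le\psi\le p .
$$
\end{proposition}
\begin{proof}
Put
$$
r:=\sup_l(p_l-2kq_l),\qquad\psi:=\max\{r,2kq\}-4kq .
$$
Then $\Lip\psi\le1+6k$, and the two inequalities follow from $p-2kq\le r\le p$. To prove that $\psi\in\PP$, fix $z\in W$ and a bounded sequence $(c_j)$, and write
$$
r^\sigma:=\Lim r(z+\sigma w_J),\qquad q^\sigma:=\Lim q(z+\sigma w_J),\qquad\bar q:=\Av_\sigma q^\sigma .
$$

\emph{Step 1. A fixed block.} Let $\zeta$ be $p_l$ or $q_l$. For sequences $z',z'':\N\to H$ summable on $I_l$ we have
$$
|\zeta(z'+z'')-\zeta(z')-\zeta(z'')|\le2\sum_{n\in I_l}\min\{|z'(n)|,|z''(n)|\} .
$$
For fixed $z'$, the right-hand side tends to zero when $z''$ tends to zero pointwise. Let $c_\infty$ be the pointwise limit of $(c_j)$ along $\UU$ and let $d_j:=c_j-c_\infty$. The sequences $d_j$ are bounded in $\|\cdot\|_{(l)}$ and tend to zero pointwise along $\UU$. Moreover, $\sigma w_J=\sum_id_{j_i}v_{\sigma(i)}$. Taking the $k$ limits one after another, we obtain
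\begin{equation}\label{split}
\Lim\zeta(z+\sigma w_J)=\zeta(z)+\lim_{j,\UU}\sum_{i=1}^k\zeta(d_jv_i).
\end{equation}
For $t\in\R$ and a unit vector $s\in H$ we have
$$
\sum_i|tv_i|\le k|t|,\qquad\sum_i\langle s,tv_i\rangle^+=\frac{|t|}2\sum_i|\langle s,v_i\rangle|\ge\frac{|t|}2 .
$$
Hence $\sum_i(p_l-2kq_l)(d_jv_i)\le0$. By \eqref{split}, for all $l$ and $\sigma$,
\begin{equation}\label{fixed}
\Lim(p_l-2kq_l)(z+\sigma w_J)\le r(z).
\end{equation}
Formula \eqref{split} also gives $q^\sigma\ge q_l(z)$ for all $l$, so that
\begin{equation}\label{qup}
q^\sigma\ge q(z)\qquad\text{for all }\sigma .
\end{equation}

\emph{Step 2. Averaging.} Let $b\in H$. The matrix $\Av_\sigma(\sigma b)(\sigma b)^T$ commutes with all permutation matrices, annihilates $(1,\dots,1)$ and has trace $|b|^2$. So it is $|b|^2/(k-1)$ times the orthogonal projection onto $H$. For a unit vector $s\in H$, the function $\sigma\mapsto\langle s,\sigma b\rangle$ therefore has mean square $|b|^2/(k-1)$. It has mean zero and its modulus is at most $|b|$. It follows that $\Av_\sigma\langle s,\sigma b\rangle^+\ge|b|/(2k)$. Summing over a block, we get
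\begin{equation}\label{av}
p_l(w)\le2k\Av_\sigma q_l(\sigma w)\qquad\text{for }w\in W .
\end{equation}

\emph{Step 3. Distant blocks.} Let $\varepsilon>0$ and choose $L$ such that $p_l(z)\le\varepsilon$ for $l>L$. By \eqref{av}, for all $l>L$, $J$ and $\sigma$,
$$
(p_l-2kq_l)(z+\sigma w_J)\le\varepsilon+p_l(w_J)\le(2k+1)\varepsilon+2k\Av_{\sigma'}q(z+\sigma'w_J).
$$
The right-hand side does not depend on $l$. We combine this with \eqref{fixed} for the finitely many $l\le L$, and let $\varepsilon\to0$. This yields $r^\sigma\le\max\{r(z),2k\bar q\}$. In view of \eqref{qup},
$$
\max\{r^\sigma,2kq^\sigma\}\le\max\{r(z),2kq(z)\}+2k(\bar q-q(z))+2k(q^\sigma-q(z)).
$$
Averaging over $\sigma$ and subtracting $4k\bar q$, we obtain $\Av_\sigma\Lim\psi(z+\sigma w_J)\le\psi(z)$.
\end{proof}

The next proposition is the only place where we use that the number of sets in (A2) does not exceed $\dim H$.

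\begin{proposition}\label{count}
Let $F\in D_\nu(H)$ be supported in $[1,N]$. The unit vectors $s_n$, $n>N$, in \eqref{pq} can be chosen so that
$$
q(z)\le2\Psi_\nu(z)+4^\nu\big(\Psi_\nu(z)-\langle F,z\rangle\big)\qquad\text{for all }z\in W .
$$
\end{proposition}
\begin{proof}
For $n>N$ choose a unit vector $s_n\in H$ such that
\begin{equation}\label{half}
\langle s_n,F(B_{n,i})\rangle\le0,\qquad i=1,\dots,k-1 .
\end{equation}
This is possible because $\dim H=k-1$. If the vectors $F(B_{n,i})$ do not span $H$, we take $s_n$ orthogonal to them. Otherwise they form a basis, and we normalise the vector whose inner product with each of them is $-1$.

Let $Q$ be a finite subset of $I_l\cap(N,\infty)$ for some $l$. Let $G(n):=s_n$ for $n\in Q$ and $G(n):=0$ otherwise. Then $\|G\|_*\le1$. Put $\tau:=4^{-\nu}$ and take $A\in\A$. By (A1), either $A\cap Q=\emptyset$ and $G(A)=0$, or $A\cap Q=\{n\}$ and $G(A)=s_n$. In the second case $n>N$, so (A2) gives $F(A)=F(A\cap[1,n))=F(B_{n,i})$ for some $i$. By \eqref{half}, in both cases
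$$
|F(A)+\tau G(A)|^2\le|F(A)|^2+\tau^2 .
$$
Consequently
$$
\|F+\tau G\|_*+4^\nu[F+\tau G]^2\le1+\tau+4^\nu\tau^2=1+2\tau ,
$$
and so $(F+\tau G)/(1+2\tau)\in D_\nu(H)$. Thus $\langle F,z\rangle+\tau\langle G,z\rangle\le(1+2\tau)\Psi_\nu(z)$. The supremum of $\langle G,z\rangle$ over all $l$ and $Q$ is $q(z)$, which completes the proof.
\end{proof}

Together, the last two propositions give members of $\PP$ which localise in the norm $\|\cdot\|_0$.

\begin{proposition}\label{local}
Let $\nu\in\N$, $M:=6k\,4^\nu$, $z^0\in W$ and $\theta>0$. There is $\chi\in\PP$ with $\Lip\chi\le2M$ such that $\Delta:=\chi+M\Psi_\nu$ satisfies $\Delta(z^0)\le\theta$ and
$$
\|z-z^0\|_0\le\Delta(z)+12k\Psi_\nu(z)+\theta\qquad\text{for all }z\in W .
$$
\end{proposition}
\begin{proof}
Choose $F\in D_\nu(H)$ with $M(\Psi_\nu(z^0)-\langle F,z^0\rangle)\le\theta/2$. Next choose $N$ such that $F$ is supported in $[1,N]$ and $\|z^0-P_Nz^0\|_0\le\theta/2$. Take $(s_n)$ from Proposition \ref{count} and $\psi$ from Proposition \ref{bell}, and put
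$$
\chi:=\psi+\|P_N(\cdot-z^0)\|_0-M\langle F,\cdot\rangle .
$$
By \eqref{basic}, $\chi\in\PP$. Moreover, $\Lip\chi\le7k+1+M\le2M$ and $\Delta(z^0)\le p(z^0)+\theta/2\le\theta$. For every $z\in W$,
$$
p(z)\le\psi(z)+6kq(z)\le\psi(z)+12k\Psi_\nu(z)+M(\Psi_\nu(z)-\langle F,z\rangle).
$$
It remains to use the inequality $\|z-z^0\|_0\le\|P_N(z-z^0)\|_0+p(z)+p(z^0)$.
\end{proof}

\begin{proposition}\label{baire}
Let $g:W\to\bar\R$ be proper and coercive, and let $\eta>0$. There is $\psi\in\PP$ with $\Lip\psi<\eta$ such that $g+\psi$ is bounded below and the diameters of the sets
$$
\Sigma(\psi,\delta):=[g+\psi\le\inf(g+\psi)+\delta]
$$
in $W$ tend to zero as $\delta\downarrow0$.
\end{proposition}
\begin{proof}
Let $g\ge c\|\cdot\|-b$. We may assume that $\eta\le c/2$. The set
$$
\PP_\eta:=\{\psi\in\PP\ :\ \psi(0)=0,\ \Lip\psi<\eta\}
$$
with the metric $\Lip(\psi-\psi')$ is a nonempty open subset of a complete metric space, hence a Baire space. There is $R>0$ such that $\|z\|\le R$ for all $\psi\in\PP_\eta$ and $z\in\Sigma(\psi,1)$. Put $T_\nu:=\sum_{\nu'>\nu}\Psi_{\nu'}$. For $\theta\in(0,1]$ define two subsets of $\PP_\eta$:
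\begin{align*}
O_1(\theta)&:=\{\psi\ :\ \text{the $\|\cdot\|_0$-diameter of $\Sigma(\psi,\delta)$ is at most $28k\theta$ for some $\delta>0$}\},\\
O_2(\theta)&:=\{\psi\ :\ \text{$T_\nu\le3\theta$ on $\Sigma(\psi,\delta)$ for some $\delta>0$ and $\nu\in\N$}\}.
\end{align*}
If $\psi,\psi'\in\PP_\eta$, $\delta\le1$ and $\Lip(\psi'-\psi)\le\delta/(4R)$, then $\Sigma(\psi',\delta/2)\subset\Sigma(\psi,\delta)$. Hence both sets are open.

To prove that they are dense we use the following observation. Let $\psi\in\PP_\eta$, let $\Theta$ be Lipschitz on $W$, and let $\varepsilon\in(0,1)$ be so small that $\beta:=\inf(g+\psi-\varepsilon\Theta)$ is finite. Choose $z^0$ with $(g+\psi-\varepsilon\Theta)(z^0)\le\beta+\varepsilon\theta$. Suppose that $\chi\in\PP$ is such that $\Delta:=\chi+\Theta$ satisfies $\Delta(z^0)\le\theta$, and that
$$
\psi':=\psi+\varepsilon(\chi-\chi(0))
$$
belongs to $\PP_\eta$. For $z\in\Sigma(\psi',\varepsilon\theta)$ we then have
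$$
\beta+\varepsilon\Delta(z)\le(g+\psi+\varepsilon\chi)(z)\le(g+\psi+\varepsilon\chi)(z^0)+\varepsilon\theta\le\beta+3\varepsilon\theta .
$$
Thus
\begin{equation}\label{three}
\Delta\le3\theta\quad\text{on }\Sigma(\psi',\varepsilon\theta).
\end{equation}

First fix $\nu\ge R/\theta$, and take $\Theta:=M\Psi_\nu$ and $\chi$ as in Proposition \ref{local}. The bound $\Lip\chi\le2M$ does not depend on $z^0$. So for small $\varepsilon$ the function $\psi'$ belongs to $\PP_\eta$ and is as close to $\psi$ as we wish. On $\Sigma(\psi',\varepsilon\theta)$ we have $\Psi_\nu\le\theta$ by \eqref{small}, and hence $\|z-z^0\|_0\le(12k+4)\theta\le14k\theta$ by \eqref{three}. Therefore $\psi'\in O_1(\theta)$.

Next take $\Theta:=\sum_{\nu'\ge1}\Psi_{\nu'}$. Once $z^0$ is chosen, pick $\nu$ with $T_\nu(z^0)\le\theta$ and put $\chi:=-\sum_{\nu'\le\nu}\Psi_{\nu'}$. Then $\chi\in\PP$, $\Lip\chi\le1$ and $\Delta=T_\nu$. By \eqref{three}, $\psi'\in O_2(\theta)$ for all small $\varepsilon$. Hence both sets are dense.

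By Baire's theorem some $\psi$ belongs to $O_1(1/n)\cap O_2(1/n)$ for all $n\in\N$. Since
$$
\|z-z'\|\le(\nu+1)\|z-z'\|_0+T_\nu(z)+T_\nu(z'),
$$
we have $\lim_{\delta\downarrow0}\diam\Sigma(\psi,\delta)\le6/n$ for every $n$.
\end{proof}

Proposition \ref{baire} makes minimising sequences converge modulo common translations. The inequality defining $\PP$ then controls the translations as well.

\begin{proof}[Proof of Theorem \ref{vp}]
The function
$$
g(z):=\inf\Big\{\sum_if_i(x_i)\ :\ \pi(x_1,\dots,x_k)=z\Big\}
$$
is proper and coercive on $W$. Let $\psi$ be given by Proposition \ref{baire} with $\Lip\psi<\eta/k$. For $\mathbf x=(x_1,\dots,x_k)$ put
$$
\Lambda(\mathbf x):=\sum_if_i(x_i)+\psi(\pi\mathbf x).
$$
By \eqref{pi}, every minimiser of $\Lambda$ satisfies \eqref{ek}. We show that a minimiser exists.

We have $(g+\psi)(\pi\mathbf x)\le\Lambda(\mathbf x)$ and $\beta:=\inf\Lambda=\inf(g+\psi)\in\R$. Let $\mathbf x^j=(x_1^j,\dots,x_k^j)$ satisfy $\Lambda(\mathbf x^j)\le\beta+1/j$. Then $\pi\mathbf x^j\in\Sigma(\psi,1/j)$. Hence $\pi\mathbf x^j$ converges to some $z\in W$, and
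\begin{equation}\label{shrink}
\sup\{\|\pi\mathbf x-z\|\ :\ \Lambda(\mathbf x)\le\beta+\delta\}\to0\qquad\text{as }\delta\downarrow0 .
\end{equation}
Moreover, $\sum_if_i(x_i^j)\to\beta-\psi(z)$. By coercivity, the sequences $(x_i^j)_j$ and $(f_i(x_i^j))_j$ are bounded. Put $c_j:=\frac1k\sum_ix_i^j$ and define $w_J$ by \eqref{w}. By \eqref{comp}, $x_i^j-c_j\to z_i$ for every $i$.

Let $\mathbf x^{J,\sigma}\in(X_k)^k$ be the tuple whose component number $\sigma(i)$ is $x^{j_i}_{\sigma(i)}$, $i=1,\dots,k$. Then
\begin{equation}\label{mix}
\Lim\|\pi\mathbf x^{J,\sigma}-z-\sigma w_J\|=0,
\end{equation}
and therefore
$$
\Lim\Lambda(\mathbf x^{J,\sigma})=\sum_i\lim_{j,\UU}f_i(x_i^j)+\Lim\psi(z+\sigma w_J)=\beta-\psi(z)+\Lim\psi(z+\sigma w_J).
$$
Each of these numbers is at least $\beta$. Since $\psi\in\PP$, their average over $\sigma$ is at most $\beta$. So they all equal $\beta$. By \eqref{shrink} and \eqref{mix}, $\Lim\|w_J\|=0$.

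The difference of the first two components of $w_J$ is $c_{j_1}-c_{j_2}$. Hence
$$
\lim_{j_1,\UU}\lim_{j_2,\UU}\|c_{j_1}-c_{j_2}\|=0 .
$$
Thus for every $\varepsilon>0$ some ball of radius $\varepsilon$ contains $c_j$ for all $j$ in a member of $\UU$. By completeness, $(c_j)$ converges in norm along $\UU$, and so does $(\mathbf x^j)$. Since $\Lambda$ is lower semicontinuous, the limit of $(\mathbf x^j)$ minimises $\Lambda$.
\end{proof}

\section{Main results}

For a proper, convex, lower semicontinuous function which is bounded below, the Br\o ndsted--Rockafellar theorem \cite{BR} provides subgradients of arbitrarily small norm. For coercive functions on $X_k$, we can make $k$ such subgradients cancel.

\begin{theorem}\label{zero}
Let $f:X_k\to\bar\R$ be proper, convex, lower semicontinuous and coercive, and let $\eta>0$. Then there are $x_i\in\dom(f)$ and $x_i^*\in\partial f(x_i)$, $i=1,\dots,k$, such that $\sum_ix_i^*=0$ and $\|x_i^*\|\le\eta$ for all $i$.
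\end{theorem}
\begin{proof}
Apply Theorem \ref{vp} with $f_1=\dots=f_k=f$. The right-hand side of \eqref{ek} is a convex function of $(u_1,\dots,u_k)$ with a minimum at the origin, and its last term is a continuous seminorm. By the Moreau--Rockafellar sum rule there are $x_i^*\in\partial f(x_i)$ such that
$$
\Big|\sum_i\langle x_i^*,u_i\rangle\Big|\le\eta\max_{i,i'}\|u_i-u_{i'}\|\qquad\text{for all }u_1,\dots,u_k\in X_k .
$$
Taking all $u_i$ equal gives $\sum_ix_i^*=0$. Taking only one of them nonzero gives $\|x_i^*\|\le\eta$.
\end{proof}

We can now determine the number of subgradients in the minimax criterion.

\begin{theorem}\label{main}
For every integer $k\ge2$ the separable Banach space $X_k$ satisfies $\kappa(X_k)=k$. More precisely:
\begin{description}
\item[{\em (i)}] For every real vector space $Y$, an admissible function $a:X_k\times Y\to\bar\R$ satisfies the minimax equality \eqref{mm} if and only if it satisfies $(S_k)$.
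\item[{\em (ii)}] There is an admissible $a:X_k\times\R\to\R$, Lipschitz and G\^ateaux differentiable in $x$, for which \eqref{mm} holds with the supremum on the left attained, while no $k-1$ $\Phi_{lsc}$-subgradients of the functions $a(\cdot,y)$ have the intersection property on $X_k$ at any level. In particular, $(S_{k-1})$ fails.
\end{description}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{zero} and Propositions \ref{suff} and \ref{crit}. For (ii) take $a(x,y):=f_0(x)$, with $f_0$ from Theorem \ref{lower}. All level sets of $f_0$ are bounded, and both sides of \eqref{mm} equal $\inf f_0\in\R$. The conclusion follows from Theorem \ref{lower}(ii) and the inclusion $\Phi_{conv}\subset\Phi_{lsc}$.
\end{proof}

Together with Proposition \ref{classical} this gives the range of $\kappa$.

\begin{corollary}
On separable Banach spaces $\kappa$ takes every value in $\{1,2,3,\dots\}\cup\{\infty\}$. If $2\le k<k'$, then $X_{k'}$ is not isomorphic to a subspace of $X_k$.
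\end{corollary}

The same threshold appears in a Fermat rule for functions which need not be convex.

\begin{corollary}
For every lower semicontinuous, coercive and G\^ateaux differentiable $f:X_k\to\R$ there are $x_1,\dots,x_k$ with $f'(x_1)+\dots+f'(x_k)=0$. For the function $f_0$, no convex combination of $k-1$ values of $f_0'$ is zero.
\end{corollary}
\begin{proof}
By Theorem \ref{vp}, there are $x_1,\dots,x_k$ such that $u\mapsto\sum_if(x_i+u)$ has a minimum at $u=0$. For the second statement, the vector $u$ of Theorem \ref{lower}(i) satisfies $\langle f_0'(x_i),u\rangle<0$ for $i=1,\dots,k-1$.
\end{proof}

By the Bishop--Phelps theorem \cite{BP}, the functionals which attain their supremum on a nonempty closed bounded convex set are dense in the dual space. For unit balls, the size of their linear span is discussed in \cite[Section 5]{KLMW}. In $X_k$ we obtain the exact number of summands needed for general convex sets.

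\begin{corollary}
For every nonempty closed bounded convex set $D\subset X_k$, each element of $X_k^*$ is a sum of $k$ functionals attaining their suprema on $D$. There are a closed bounded convex set $D$ with nonempty interior and an element of $X_k^*$ which is not a sum of $k-1$ such functionals.
\end{corollary}
\begin{proof}
Given $x^*\in X_k^*$, apply Theorem \ref{zero} to the function equal to $-x^*/k$ on $D$ and to $+\infty$ elsewhere. The functional $x_i^*+x^*/k$ attains its supremum on $D$ at $x_i$, and these $k$ functionals add up to $x^*$.

For the second statement let $D:=[\rho\le1]$, with $\rho$ and $h$ as in section 4. Suppose that $h=\sum_{i=1}^{k-1}x_i^*$, where $x_i^*$ attains its supremum on $D$ at $x_i\in D$. Let $\delta$, $\varepsilon$ and $u$ be as in Proposition \ref{move}. Then $x_i+u\in(1+\varepsilon)D$, so $\langle x_i^*,u\rangle\le\varepsilon\langle x_i^*,x_i\rangle$. Summing gives $\delta\le\varepsilon\sum_i\langle x_i^*,x_i\rangle$ for every $\varepsilon>0$, a contradiction.
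\end{proof}

The set $[\rho\le1]$ is not required to be symmetric, so the last lower bound is not asserted for unit balls of equivalent norms.

\end{document}
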